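# Immunity to Algebraic Adversarial Attacks Determines a Most Robust Attribution Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algebraic adversarial attack moves an input along a symmetry of the first layer of a neural network. The prediction stays fixed, but the explanation may change. We determine which attribution methods withstand these attacks. Consider the methods that are linear, continuous and complete in every orthonormal basis, and that give no credit to unused directions. Exactly one rotation-invariant method in this class is immune. It is given by the second-order Riesz transforms of the network. We then prove that this method exactly minimises, over the whole class, the worst-case effect of *all* output-preserving perturbations. For $L$-Lipschitz classifiers and perturbations of size $\varepsilon\le 1/L$, the minimum is of order $L\varepsilon\log(e/L\varepsilon)$, whatever the dimension, the base-point or the curvature of the network. The method can be estimated efficiently from gradients.

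## 1 Introduction

Neural networks are used in medicine, finance and security, where a prediction often has to come with a reason. Attribution methods such as integrated gradients [3] and SHAP [4] supply one. They divide the difference between the output at an input and the output at a base-point among the features.

These explanations can be manipulated. A small perturbation may preserve the output and still change the attribution [5, 6]. Simpson et al. [1, 2] observed that such a perturbation can be found without optimisation. If the first layer has weight matrix $W$, the network is constant along $\ker W$, while integrated gradients is not. They call the resulting attacks *algebraic*, and ask under which conditions an explainability model can be attacked. Their theorem for invariant base-point methods [1, Theorem 5.5] rests on a non-degeneracy hypothesis. It leaves open whether any complete method escapes, and how robust such a method can be.

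This paper answers both questions in the setting of [1], where a method assigns a score to every unit direction. The answer to both is the method

$$
R_v(x,x',F)=\int_0^\infty \sigma\,\big(\partial_v^2F_\sigma(x')-\partial_v^2F_\sigma(x)\big)\,d\sigma ,
$$

where $F_\sigma$ is the network smoothed by Gaussian noise of standard deviation $\sigma$. We call it the *Riesz attribution*.

We make three contributions.

1. We prove that $R$ is the only invariant attribution method with no algebraic attack. Every other one has arbitrarily small algebraic attacks, already on logistic regression (Theorem 5.1).

2. We prove that no attribution method, invariant or not, has a smaller worst case than $R$ under classical attacks (Theorem 6.4). We determine this worst case up to an absolute constant (Theorem 6.2). For path methods, the comparison holds for each network and each pair of inputs, up to a rigid motion (Theorem 6.8).

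3. We bound the effect of approximate symmetries on $R$ (Theorem 4.4), identify what any immune method must give up (Proposition 5.4), and give an estimator whose number of gradient evaluations involves the dimension $n$ only through a factor $\log n$ (Proposition 7.1).

Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 constructs the Riesz attribution. Algebraic attacks are treated in Section 5 and classical attacks in Section 6. Section 7 concerns computation, and Section 8 discusses limitations and open questions.

## 2 Related Work

### 2.1 Adversarial Explainability

Ghorbani et al. [5] attack explanations by constrained optimisation. Dombrowski et al. [6] relate the fragility of gradients to curvature. Agarwal et al. [7] prove Lipschitz bounds for Smooth Grad and C-LIME, which are not complete. For integrated gradients, [1, Proposition 5.8] bounds the effect of an attack by $(2|x-x'|+\varepsilon\sqrt n)L$, which does not tend to zero with $\varepsilon$.

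The closest optimality result we know is due to Lin et al. [8]. They bound the change in Shapley values by $2\sqrt nL\varepsilon$ in the standard basis. They also show that, among random-order values, the Shapley value has the smallest spectral norm as an operator on coalition values. We minimise the effect of the attack itself, measured in all bases, over all methods satisfying the axioms.

Crabbé and van der Schaar [9] study explanations of invariant networks and enforce invariance by aggregating over symmetries. The group $\ker W$ has no invariant probability measure, and it changes with the network. An immune method has to handle all these groups at once while remaining linear.

### 2.2 Axiomatic Attribution and Harmonic Analysis

Integrated gradients has several axiomatic characterisations [3, 10]. Taimeskhanov and Garreau [11] note that the usual axioms determine the attribution of an additive model, which we use in Proposition 5.4.

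Three earlier constructions are related to $R$. On a single neuron, $R$ divides credit in the proportions of the $w^2$-rule of Montavon et al. [12]. Stern and Tettenhorst [13] obtain the Shapley value by inverting the Laplacian of the hypercube, and $R$ is a Euclidean analogue of their formula. Finally, $R$ is a limit of differences of expected gradients [14]. To our knowledge, its uniqueness and optimality are new.

Riesz transforms, and their logarithmic loss on bounded and on Lipschitz functions, are classical [15]. The examples in Theorem 6.2 adapt the standard examples of that loss. Averaging a linear operator over a group is an idea we take from Rudin [16]. Bourgain and Brezis [17] apply it to the divergence equation.

## 3 Attribution Methods and Adversarial Attacks

Throughout, $n\ge3$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, and $\operatorname{sym}M=(M+M^\top)/2$. For $w\ne0$ put

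$$
\Pi_w=ww^\top/|w|^2,\qquad S_w=2\Pi_w-\mathrm{Id}\in \mathrm O_n .
$$

A rigid motion $g$ acts on functions by $g\cdot F=F\circ g^{-1}$.

Let $\mathcal F$ be the space of smooth functions $\mathbb R^n\to\mathbb R$ that are bounded together with each of their derivatives. It contains the class probabilities of every network built from affine layers, tanh, sigmoid, softplus, GELU or SiLU activations, and a final softmax. In particular it contains the *logistic models* $\varsigma(\langle w,y\rangle+b)$, where $\varsigma(t)=1/(1+e^{-t})$.

We write $F_k\to F$ if $F_k$ converges pointwise to $F$ and $\sup_k\|\partial^\alpha F_k\|_\infty<\infty$ for every $\alpha$. By the Arzelà–Ascoli theorem, all derivatives then converge locally uniformly.

**Definition 3.1.** An *attribution method* with base-point $x'$ assigns a number $A_v(x,x',F)$ to each $v\in S^{n-1}$, $x\in\mathbb R^n$ and $F\in\mathcal F$. It is bounded in $v$ for fixed $(x,F)$, and satisfies:

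1. *Linearity.* $A_v$ is linear in $F$.
2. *Completeness.* $\sum_iA_{v_i}(x,x',F)=F(x)-F(x')$ for every orthonormal basis $v_1,\dots,v_n$.
3. *Dummy.* $A_v(x,x',F)=0$ if $\partial_vF\equiv0$.
4. *Continuity.* $A_v(x_k,x',F_k)\to A_v(x,x',F)$ if $x_k\to x$ and $F_k\to F$.

The method is *invariant* if $A_{Qv}(gx,x',g\cdot F)=A_v(x,x',F)$ for every rigid motion $g$ that fixes $x'$, where $Q\in\mathrm O_n$ is the linear part of $g$.

The directional path methods of [1] are the main examples:

$$
A_v(x,x',F)=\int_0^1\langle\nabla F(\gamma(t)),v\rangle\langle\gamma'(t),v\rangle\,dt. \tag{1}
$$

The straight path from $x'$ to $x$ gives integrated gradients, which is invariant. Averaging over the $n!$ paths that change one coordinate at a time gives a method whose scores in the standard basis are the Shapley values with base-point $x'$.

**Remark 3.2.** Invariant methods can also be described in coordinates. Let $x'=0$, and let scores $a_1,\dots,a_n$ satisfy 1–4 in the standard basis. Suppose that $a_j(Qx,Q\cdot F)=a_i(x,F)$ whenever $Q\in \mathrm O_n$ and $Qe_i=e_j$. That is, the score of a feature does not depend on its position or on the orthonormal encoding of the other features. Then $A_v(x,0,F)=a_1(Qx,Q\cdot F)$, for any $Q$ with $Qv=e_1$, is an invariant attribution method.

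**Proposition 3.3.** *For every attribution method there is a unique symmetric matrix $A(x,x',F)$ with $A_v(x,x',F)=v^\top A(x,x',F)v$. It is linear in $F$, is continuous in $(x,F)$, and has trace $F(x)-F(x')$.*

*Proof.* Gleason's theorem [18] states that, for $n\ge3$, a non-negative function on $S^{n-1}$ with the same sum over every orthonormal basis is the restriction of a quadratic form. Apply it to $v\mapsto A_v$ plus a large constant. By polarisation, the entries of the matrix are fixed linear combinations of finitely many $A_v$. ∎

The norm $\|A(\tilde x,x',F)-A(x,x',F)\|$ is the largest Euclidean distance between the two explanation vectors over all orthonormal bases. Invariance reads $A(gx,x',g\cdot F)=QA(x,x',F)Q^\top$. We extend $A$ to complex functions by linearity, and write $\chi_\xi(y)=e^{i\langle\xi,y\rangle}$.

**Lemma 3.4.** *Let $w\neq0$, and let $M$ be a real or complex symmetric matrix with $v^\top Mv=0$ for all real $v\perp w$. Then there is a vector $q$ with $q^\top w=0$ such that*

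$$
M=(\operatorname{tr}M)\Pi_w+wq^\top+qw^\top,\qquad \tfrac12(M+S_wMS_w)=(\operatorname{tr}M)\Pi_w .
$$

*Proof.* Write $M$ in blocks for $\mathbb Rw\oplus w^\perp$. The block on $w^\perp$ vanishes by polarisation. Conjugation by $S_w$ changes the sign of the off-diagonal blocks. ∎

If $F(y)=f(Wy+b)$, the symmetry group used in [1] is $P_W\ltimes\ker W$, where $P_W=\{g\in\mathrm{GL}_n:Wg=W\}$. Its orbit through $x$ is $x+\ker W$.

**Definition 3.5.** Put $D_A(F,x,\tilde x)=A(\tilde x,x',F)-A(x,x',F)$. A *classical attack* is a triple with $F(\tilde x)=F(x)$ and $D_A(F,x,\tilde x)\ne0$. Its *size* is $|\tilde x-x|$. The attack is *algebraic* if $F(y)=f(Wy+b)$ and $\tilde x\in x+\ker W$. A method with no algebraic attack is *immune*.

## 4 The Riesz Attribution

Let $Z\sim\mathcal N(0,\mathrm{Id})$. For bounded measurable $F$ and $\sigma>0$, put

$$
F_\sigma(y)=\mathbb E\,F(y+\sigma Z),\qquad H_\sigma F=\sigma\nabla^2F_\sigma .
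$$

**Definition 4.1.** The *Riesz attribution* of a bounded Lipschitz function $F$ is

$$
R(x,x',F)=\int_0^\infty\big(H_\sigma F(x')-H_\sigma F(x)\big)\,d\sigma. \tag{2}
$$

This definition also covers the class probabilities of ReLU networks. Gaussian integration by parts gives $H_\sigma F(y)=\mathbb E\operatorname{sym}(\nabla F(y+\sigma Z)Z^\top)$. So $R$ is an improper average of the integrals (1) over paths that leave $x'$ along a random ray and return to $x$ along the parallel ray. The next lemma, applied to a rescaling of $F$, shows that (2) converges absolutely.

**Lemma 4.2.** *Let $F:\mathbb R^n\to[0,1]$ be $L$-Lipschitz, and suppose that $|F(y+u)-F(y)|\le\delta$ for all $y$. Then $\|H_\sigma F(x)\|\le L$, and*

$$
\|H_\sigma F(x+u)-H_\sigma F(x)\|\le\min\Big\{2L,\ \frac{\sqrt2\,\delta}{\sigma},\ \frac{2|u|}{\sigma^2}\Big\}.
$$

*Proof.* For bounded measurable $G$, differentiating the Gaussian density gives

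$$
\sigma^{|\alpha|}\partial^\alpha G_\sigma(x)=\mathbb E\big[G(x+\sigma Z)\,\mathrm{He}_\alpha(Z)\big]. \tag{3}
$$

The Hermite polynomials $\mathrm{He}_\alpha/\sqrt{\alpha!}$ are orthonormal, and $\partial^\alpha$ occurs $k!/\alpha!$ times in $\nabla^k$. Bessel's inequality therefore yields

$$
\|\nabla^kG_\sigma(x)\|^2\le k!\,\sigma^{-2k}\,\mathbb E\,G(x+\sigma Z)^2. \tag{4}
$$

Taking $k=1$ and $G=\partial_iF$, and summing over $i$, gives $\|H_\sigma F\|\le L$ and hence the first bound. Taking $k=2$ and $G=F(\cdot+u)-F$ gives the second. Taking $k=3$ and $G=F-\frac12$ gives $\sigma\|\nabla^3F_\sigma\|\le2/\sigma^2$, and integration along the segment from $x$ to $x+u$ gives the third. ∎

**Proposition 4.3.** *For every base-point, $R$ is an invariant and immune attribution method. Moreover, for $\xi\neq 0$ and $\Phi\in\mathcal F$,*

$$
D_R(F,x,\tilde x)=R(\tilde x,x,F), \tag{5}
$$

$$
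R(x,x',\chi_\xi)=(\chi_\xi(x)-\chi_\xi(x'))\,\Pi_\xi, \tag{6}
$$

$$
R(x,x',\Delta\Phi)=\nabla^2\Phi(x)-\nabla^2\Phi(x'). \tag{7}
$$

*Proof.* Linearity, dummy and (5) are immediate from (2). Invariance holds because Gaussian smoothing commutes with rigid motions. If $Wu=0$, then $F(\cdot+u)=F$, so $H_\sigma F(x+u)=H_\sigma F(x)$. This proves immunity.

If $x_k\to x$ and $F_k\to F$, the integrands in (2) converge for each $\sigma$ by (3). By Lemma 4.2 they are dominated by a multiple of $\min\{1,\sigma^{-2}\}$. This proves continuity.

The heat equation gives $\operatorname{tr}H_\sigma F=\partial_\sigma F_\sigma$. By (4), $F_\sigma(x')-F_\sigma(x)\to0$ as $\sigma\to\infty$. Hence $\operatorname{tr}R=F(x)-F(x')$, which is completeness. In the same way, $H_\sigma\Delta\Phi=\partial_\sigma\nabla^2\Phi_\sigma$ and $\nabla^2\Phi_\sigma\to0$, which gives (7).

Finally, $(\chi_\xi)_\sigma=e^{-\sigma^2|\xi|^2/2}\chi_\xi$, so

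$$
-\int_0^sH_\sigma\chi_\xi(y)\,d\sigma=\big(1-e^{-s^2|\xi|^2/2}\big)\chi_\xi(y)\,\Pi_\xi. \tag{8}
$$

Letting $s\to\infty$ gives (6). ∎

Up to sign, the entries $\xi_i\xi_j/|\xi|^2$ of $\Pi_\xi$ are the symbols of the second-order Riesz transforms. Immunity persists for approximate symmetries.

**Theorem 4.4.** *Let $F:\mathbb R^n\to[0,1]$ be $L$-Lipschitz and let $|u|\le\varepsilon$. Suppose that $|F(y+u)-F(y)|\le\delta$ for all $y$, where $0<\delta\le\min\{1,L\varepsilon\}$. Then, for every input and every base-point,*

$$
\|D_R(F,x,x+u)\|\le\delta\Big(4+\sqrt2\,\log\frac{L\varepsilon}{\delta^2}\Big).
$$

*Proof.* Use (5) and split the integral at $\delta/L\le\varepsilon/\delta$. On the three intervals apply the three bounds of Lemma 4.2 in order. They contribute $2\delta$, $\sqrt2\,\delta\log(L\varepsilon/\delta^2)$ and $2\delta$. ∎

**Remark 4.5.** The value $\delta=\min\{1,L\varepsilon\}$ is always allowed. If $F(y)=f(Wy+b)$, it can be replaced by $\operatorname{Lip}(f)|Wu|$ when this is smaller. The theorem also applies to the $\ell_\infty$ threshold of [1]. If $F$ is $L$-Lipschitz for that norm and $\|u\|_\infty\le\varepsilon\le1/L$, the bound is $L\varepsilon\big(4+\sqrt2\log(\sqrt n/L\varepsilon)\big)$.

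## 5 Algebraic Adversarial Attacks on Attribution Methods

### 5.1 Uniqueness of the Immune Method

**Theorem 5.1.** *For an invariant attribution method $A$, the following are equivalent.*

1. *$A$ is immune.*
2. *For some $\varepsilon>0$, $A$ has no algebraic attack of size at most $\varepsilon$ on any logistic model.*
3. *$A=R$.*

*Proof.* Proposition 4.3 shows that 3 implies 1, and clearly 1 implies 2. Assume 2, and translate so that $x'=0$.

Let $F$ be a logistic model with weight vector $w\ne0$, and put $x^*=\Pi_wx$. The segment from $x$ to $x^*$ is orthogonal to $w$. Dividing it into steps of length at most $\varepsilon$ shows that $A(x,0,F)=A(x^*,0,F)$. Call this matrix $M$. The map $S_w$ fixes $0$, $x^*$ and $F$, so invariance gives $M=S_wMS_w$. By dummy, $v^\top Mv=0$ for $v\perp w$. Lemma 3.4 and completeness now give

$$
A(x,x',F)=(F(x)-F(x'))\,\Pi_w. \tag{9}
$$

The same argument applies to $R$, and both methods vanish on constants. So $A$ and $R$ agree on logistic models.

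The functions on which they agree form a linear subspace of $\mathcal F$ that is closed under limits of sequences. By Lemma A.1(2) it contains the trigonometric polynomials, and by Lemma A.1(1) it is all of $\mathcal F$. ∎

**Remark 5.2.** For $A=R$, the argument proves (9) for every $F\in\mathcal F$ of the form $f(\langle w,y\rangle)$. So a network $F=\sum_ja_jF_j$ whose hidden neurons $F_j\in\mathcal F$ have this form, with weight vectors $w_j$, has attribution

$$
R(x,x',F)=\sum_ja_j\big(F_j(x)-F_j(x')\big)\Pi_{w_j}.
$$

For bounded Lipschitz $F$, dominated convergence gives $R(x,x',F_\tau)\to R(x,x',F)$ as $\tau\to0$. Thus (2) is the only extension of $R$ to ReLU classifiers that is continuous under smoothing.

**Remark 5.3.** If $Wu=0$, then $\nabla F(y+u)=\nabla F(y)$ for all $y$. Smooth Grad is therefore unchanged by algebraic attacks, and [1, Theorem 5.11] cannot hold as stated. There is no conflict with Theorem 5.1, since Smooth Grad is not complete.

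### 5.2 The Cost of Immunity

The Riesz attribution may credit a feature that equals its base-point value. It evaluates the network far from the input, and we have defined it for bounded outputs. The following proposition shows that no immune method avoids costs of these kinds, even if it works in a single basis.

**Proposition 5.4.** *Let $a=(a_1,\dots,a_n)$ satisfy linearity, completeness and dummy in the standard basis. Then $a$ has arbitrarily small algebraic attacks if any of the following holds.*

1. *$a_i(x,F)=0$ whenever $x_i=x'_i$.*
2. *For each $x$ there is a bounded set such that $a(x,F)$ depends only on the restriction of $F$ to that set.*
3. *The rule is also defined, with the same axioms, on linear functions.*

*Proof.* Take $x'=0$ and $F(y)=f(y_1+y_2)\in\mathcal F$, where $f(t)=t$ on a long interval around $0$. In case 3 take $f(t)=t$ everywhere. We claim that $a(e_1,F)=e_1$ and $a(e_2,F)=e_2$.

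In case 1 this follows from completeness. In cases 2 and 3 we may replace $F$ by $f(y_1)+f(y_2)$ at these two inputs, and dummy and completeness determine the attribution of each summand.

Now divide the segment from $e_1$ to $e_2$ into small steps. Each step lies in the kernel of $W=(1,1,0,\dots,0)$, and at least one changes the explanation. ∎

## 6 Classical Adversarial Attacks on Attribution Methods

We now allow every output-preserving perturbation, and we no longer assume invariance.

**Definition 6.1.** Fix $L,\varepsilon>0$. A triple $(F,x,\tilde x)$ is *admissible* if $F\in\mathcal F$ is $L$-Lipschitz with values in $[0,1]$, $|\tilde x-x|\le\varepsilon$, and $F(\tilde x)=F(x)$. The *vulnerability* $V_A(L,\varepsilon)$ is the supremum of $\|D_A(F,x,\tilde x)\|$ over admissible triples.

### 6.1 The Vulnerability of the Riesz Attribution

**Theorem 6.2.** *Let $\lambda=L\varepsilon$ and $m(\lambda)=\min\{1,\lambda\}(1+|\log\lambda|)$. There is an absolute constant $c_0>0$ such that*

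$$
c_0\,m(\lambda)\le V_R(L,\varepsilon)\le4\,m(\lambda).
$$

*Proof.* The upper bound is Theorem 4.4 with $\delta=\min\{1,\lambda\}$.

For the lower bound, fix a smooth function $\varphi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $T=1+|\log\lambda|$ and $r=(y_1^2+y_2^2)^{1/2}$. For $k\in\{2,3\}$ and $r_0>0$, define

$$
p=\operatorname{Re}(y_1+iy_2)^k,\qquad \Phi=T\,p\;\varphi\big(T^{-1}\log(r/r_0)\big)\in\mathcal F .
$$

Since $p$ is harmonic and homogeneous of degree $k$,

$$
\Delta\Phi=p\,r^{-2}\big(2k\varphi'+\varphi''/T\big).
$$

This function vanishes unless $r_0<r<r_0e^T$. It satisfies $|\Delta\Phi|\le Cr^{k-2}$ and $|\nabla\Delta\Phi|\le Cr^{k-3}$ with $C$ absolute. Take $x=0$ and $\tilde x=\varepsilon e_1$. Let $J=\operatorname{diag}(1,-1,0,\dots,0)$, and let $c>0$ be a small absolute constant.

If $\lambda\le1$, choose $k=3$ and $r_0=\varepsilon$, so that $r_0e^T=e/L$. Then $F=\frac12+cL\Delta\Phi$ gives an admissible triple. By (5) and (7), $D_R=6c\lambda TJ$.

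If $\lambda>1$, choose $k=2$ and $r_0=1/(eL)$, so that $r_0e^T=\varepsilon$. Then $F=\frac12+c\Delta\Phi$ gives an admissible triple, and $D_R=-2cTJ$. ∎

### 6.2 Averaging an Attack over Rigid Motions

Moving a network and both inputs by the same rigid motion preserves admissibility. We will show that the effect of such a moved attack on $A$, averaged over a wide range of motions, approaches the effect of the original attack on $R$.

Let $A$ have base-point $0$, and write $A(z,F)=A(z,0,F)$. For $Q\in\mathrm O_n$, let $g_{y,z,Q}(p)=z+Q(p-y)$, and put

$$
N_F(y,z,Q)=Q^\top A(z,\,g_{y,z,Q}\cdot F)\,Q .
$$

Fix $x,\tilde x$ and let $u=\tilde x-x$. The motion $g=g_{x,z,Q}$ equals $g_{\tilde x,z+Qu,Q}$. Hence

$$
Q^\top D_A(g\cdot F,gx,g\tilde x)\,Q=N_F(\tilde x,z+Qu,Q)-N_F(x,z,Q).
$$

Let $\rho$ be a smooth radial probability density, and put $\rho_s(z)=s^{-n}\rho(z/s)$. Draw $z$ from $\rho_s$ and, independently, $Q$ from Haar measure. A change of variables gives

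$$
\mathbb E\big[Q^\top D_A(g\cdot F,gx,g\tilde x)\,Q\big]=M_sF(\tilde x)-M_sF(x)+E_s(F), \tag{10}
$$

where

$$
M_sF(y)=\mathbb E\,N_F(y,z,Q),\qquad E_s(F)=\mathbb E_Q\int N_F(\tilde x,z,Q)\big(\rho_s(z-Qu)-\rho_s(z)\big)\,dz .
$$

The integrands are continuous in $(z,Q)$. Below, either $\rho$ has compact support, or $\rho$ is Gaussian and $N_F$ grows at most linearly in $z$. So all the integrals exist. The main term does not depend on the method.

**Lemma 6.3.** *Let $\hat\rho(\xi)=\int\chi_\xi(-z)\rho(z)\,dz$. For $\xi\ne0$,*

$$
M_s\chi_\xi(y)=\big(1-\hat\rho(s\xi)\big)\chi_\xi(y)\,\Pi_\xi .
$$

*Proof.* We have $g_{y,z,Q}\cdot\chi_\xi=\chi_\xi(y)\chi_{Q\xi}(-z)\,\chi_{Q\xi}$. By linearity,

$$
N_{\chi_\xi}(y,z,Q)=\chi_\xi(y)\,\chi_{Q\xi}(-z)\;Q^\top A(z,\chi_{Q\xi})\,Q. \tag{11}
$$

By dummy, the quadratic form of this matrix vanishes on $\xi^\perp$. By completeness, its trace is $\chi_\xi(y)(1-\chi_{Q\xi}(-z))$, which has mean $\chi_\xi(y)(1-\hat\rho(s\xi))$.

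Replacing $Q$ by $QS_\xi$ preserves Haar measure and the vector $Q\xi$, and it conjugates (11) by $S_\xi$. So $M_s\chi_\xi(y)$ is fixed by this conjugation, and Lemma 3.4 applies. ∎

### 6.3 Optimality among All Attribution Methods

**Theorem 6.4.** *Every attribution method $A$ satisfies*

$$
V_A(L,\varepsilon)\ge V_R(L,\varepsilon)\qquad\text{for all }L,\varepsilon>0 .
$$

*More precisely, for each $\theta\in(0,1)$ there is a radius $r=r(n,L,\varepsilon,\theta)$ with the following property. For every attribution method $A$ and every closed ball $B$ of radius $r$, some admissible triple with both inputs in $B$ has $\|D_A\|>\theta V_R(L,\varepsilon)$.*

*Proof.* By Theorem 6.2, $0<V_R<\infty$. By Lemma A.1(1) and continuity, there is an admissible triple $(P,x,\tilde x)$ such that $P$ is a trigonometric polynomial and

$$
\|R(\tilde x,x,P)\|>\theta V_R. \tag{12}
$$

Let $\Xi$ be the set of non-zero frequencies of $P$, and put $a=\varepsilon+\max_{\xi\in\Xi}\pi/|\xi|$. Fix $\rho$ with support in the unit ball. We take $r=s+a$, where $s\ge a$ will be chosen large. The constants $c,C$ below depend only on $n,L,\varepsilon,P$ and $\rho$.

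Translate so that $B$ has centre $0$, and replace $A(z,x',F)$ by $A(z,x',F)-A(0,x',F)$. The result is an attribution method with base-point $0$ and the same $D_A$, and it vanishes at $z=0$. We may assume that $\|D_A\|\le V_R$ for all admissible triples with inputs in $B$, since otherwise we are done.

*Step 1: increments.* Let $\zeta=Q\xi$ with $\xi\in\Xi$ and $Q\in\mathrm O_n$, and put $U(z)=A(z,\chi_\zeta)$. We claim that

$$
\|U(z+h)-U(z)\|\le C(1+|h|)\qquad\text{whenever }z,\,z+h\in B. \tag{13}
$$

By subdividing the segment, it is enough to treat $0<|h|\le\varepsilon$. Let $G$ be the real or imaginary part of $\chi_\zeta$, and let $v$ be a unit vector with $|\langle v,h\rangle|\le|h|/2$. Put $h_0=h-\langle v,h\rangle v$ and $\eta=\pi h_0/|h_0|^2$. Then $\eta\perp v$, $\langle\eta,h\rangle=\pi$ and $|\eta|\le2\pi/|h|$. The function

$$
\tilde G(y)=G(y)+\tfrac12\big(G(z+h)-G(z)\big)\cos\langle\eta,y-z\rangle
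$$

takes the same value at $z$ and at $z+h$. It is bounded by $2$ and is $(1+\pi)|\zeta|$-Lipschitz. So $(\frac12+c\tilde G,z,z+h)$ is admissible for a small $c>0$.

The added cosine does not vary in the direction $v$. Linearity and dummy therefore give

$$
|v^\top D_A(G,z,z+h)\,v|\le V_R/c .
$$

The permitted vectors $v$ form a band in the sphere with non-empty interior, and all such bands are rotations of one another. The maximum of $|v^\top Mv|$ over a band is thus a norm on symmetric matrices, equivalent to $\|M\|$ with constants depending only on $n$. This proves (13). Since $U(0)=0$, we also have $\|U\|\le Cs$ on $B$.

*Step 2: the error term.* Put $\psi(z)=\rho_s(z-Qu)-\rho_s(z)$. By (11), to bound $E_s(\chi_\xi)$ it suffices to bound

$$
I=\int\chi_\zeta(-z)\,U(z)\,\psi(z)\,dz
$$

uniformly in $Q$. Let $h=\pi\zeta/|\zeta|^2$. Shifting $z$ by $h$ changes the sign of $\chi_\zeta(-z)$, so

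$$
2I=\int\chi_\zeta(-z)\Big[\big(U(z)-U(z+h)\big)\psi(z+h)+U(z)\big(\psi(z)-\psi(z+h)\big)\Big]dz .
$$

Where a term is non-zero, $U$ is evaluated at points of norm at most $s+\varepsilon+|h|\le r$. The functions $\psi$ and $\psi-\psi(\cdot+h)$ are first and second differences of $\rho_s$. Their $L^1$ norms are at most $C/s$ and $C/s^2$. Step 1 now gives $\|I\|\le C/s$. As $A$ vanishes on constants, summing over $\Xi$ gives $\|E_s(P)\|\le C/s$.

*Step 3: conclusion.* We have $|\hat\rho(s\xi)|\le C/s$ for $\xi\in\Xi$. By (10), Lemma 6.3 and (6),

$$
\Big\|\mathbb E\big[Q^\top D_A(g\cdot P,gx,g\tilde x)\,Q\big]-R(\tilde x,x,P)\Big\|\le C/s .
$$

By (12), we can choose $s$, independently of $A$ and $B$, so that the expectation has norm greater than $\theta V_R$. Then $\|D_A(g\cdot P,gx,g\tilde x)\|>\theta V_R$ for some $g$ with $|gx|\le s$. This triple is admissible, and its inputs lie in $B$. ∎

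Theorems 6.2 and 6.4 together give the following.

**Corollary 6.5.** *The minimum of $V_A(L,\varepsilon)$ over all attribution methods is attained by $R$, and lies between $c_0\,m(L\varepsilon)$ and $4\,m(L\varepsilon)$. In particular, no attribution method satisfies $V_A(L,\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$.*

**Remark 6.6.** The vulnerability is unchanged if $F$ is restricted to tanh networks with two hidden layers. Indeed, tanh networks with one hidden layer approximate any smooth function, together with finitely many derivatives, uniformly on compact sets [19]. Given an admissible triple, approximate $F$ to order $k$ within $1/k$ on $[-k,k]^n$, and precompose with $y_i\mapsto k\tanh(y_i/k)$. These networks converge to $F$. They are made admissible as in Lemma A.1(1), with a multiple of $\tanh(\tanh\langle\tilde x-x,y-x\rangle)$ in place of the cosine.

### 6.4 Path Methods

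For the usual path methods, the comparison needs no supremum over networks.

**Definition 6.7.** A *homogeneous path method* is an attribution method, with base-point normalised to $0$, obtained by averaging (1) over a random Lipschitz path $\gamma_z$ from $0$ to the input $z$. We require that the path depends measurably on $z$, that $\gamma_{rz}=r\gamma_z$ for $r>0$, and that its mean length is at most $\ell|z|$ for a constant $\ell$.

Integrated gradients and the Shapley method of Section 3 are of this type.

**Theorem 6.8.** *Let $A$ be a homogeneous path method and let $\rho$ be the standard Gaussian density. For every $F\in\mathcal F$ and all $x,\tilde x$, the expectation in (10) tends to $D_R(F,x,\tilde x)$ as $s\to\infty$. Consequently,*

$$
\|D_R(F,x,\tilde x)\|\le\sup_g\|D_A(g\cdot F,gx,g\tilde x)\|,
$$

*where $g$ ranges over rigid motions.*

*Proof.* We have $\|N_F(y,z,Q)\|\le\ell|z|\sup|\nabla F|$. By Lemma 6.3 and (8), the identity

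$$
M_sF(y)=-\int_0^sH_\sigma F(y)\,d\sigma
$$

holds for trigonometric polynomials. By Lemma A.1(1) and dominated convergence, it holds on $\mathcal F$. Thus $M_sF(\tilde x)-M_sF(x)\to R(\tilde x,x,F)$, and it remains to prove that $E_s(F)\to0$.

By Taylor's formula,

$$
\rho(z-Qu/s)-\rho(z)=s^{-1}\langle z,Qu\rangle\rho(z)+O(s^{-2})
$$

in $L^1(|z|\,dz)$, uniformly in $Q$. Rescaling the variable in $E_s$ gives

$$
E_s(F)=s^{-1}\,\mathbb E\big[\langle Z,Qu\rangle\,N_F(\tilde x,sZ,Q)\big]+O(1/s).
$$

Put $\Gamma(t)=Q^\top(\gamma_Z(t)-Z)$. By homogeneity, the main term equals

$$
\operatorname{sym}\int\nabla F(\tilde x+sp)\,d\mu(p)^\top,\qquad \mu(K)=\mathbb E\int_0^1\mathbf 1_K(\Gamma(t))\,\langle Z,Qu\rangle\,\Gamma'(t)\,dt. \tag{14}
$$

Here $\mu$ is a finite vector-valued measure that does not depend on $s$.

We claim that $\mu$ is absolutely continuous. Condition on $\omega=Z/|Z|$ and on the path $\gamma_\omega$. If $\gamma_\omega(t)\ne\omega$, then $\Gamma(t)=|Z|\,Q^\top(\gamma_\omega(t)-\omega)$ has a density on $\mathbb R^n$. On the set of $t$ with $\gamma_\omega(t)=\omega$, the derivative $\Gamma'(t)$ vanishes almost everywhere. So $\mu$ vanishes on null sets, and it has a density $\phi\in L^1$.

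If $\phi$ is smooth and compactly supported, integration by parts bounds the integral in (14) by $s^{-1}\|F\|_\infty\int\|\nabla\phi\|$, which tends to $0$. Since $\nabla F$ is bounded, approximation in $L^1$ gives the same limit for every $\phi\in L^1$. ∎

For integrated gradients, moving the network and the inputs is equivalent to moving the base-point. The theorem then says that

$$
R(\tilde x,x,F)=\lim_{s\to\infty}\mathbb E\big[\mathrm{IG}(\tilde x,\,x+sZ,\,F)-\mathrm{IG}(x,\,x+sZ,\,F)\big].
$$

So on the same network and the same two inputs, an attack changes $R$ by no more than the supremum, over base-points, of the change in integrated gradients.

### 6.5 Random Networks with One Hidden Layer

The Riesz attribution is also optimal on average, at every pair of inputs.

**Proposition 6.9.** *Let $F=\sum_ja_jF_j$ be a finite sum, where $F_j(y)=f_j(\langle w_j,y\rangle)$ belongs to $\mathcal F$ and $w_j\neq0$. Let the $a_j$ be centred, uncorrelated random variables of finite variance. For every attribution method $A$ and all $x,\tilde x$,*

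$$
\mathbb E\|D_A\|^2=\mathbb E|F(\tilde x)-F(x)|^2+\mathbb E\|D_A-D_R\|^2,
$$

*where $D_A$ and $D_R$ are evaluated at $(F,x,\tilde x)$.*

*Proof.* Each of the three terms is the sum over $j$ of $\mathbb Ea_j^2$ times the corresponding quantity for $F_j$. By Lemma 3.4 and Remark 5.2, for $F_j$ we have

$$
D_R=(F_j(\tilde x)-F_j(x))\Pi_{w_j},\qquad D_A-D_R=w_jq^\top+qw_j^\top\quad\text{with }q\perp w_j .
$$

These two matrices are orthogonal, and $\|\Pi_{w_j}\|=1$. ∎

## 7 Computation

Algorithm 1 in the Appendix draws one sample $X$ using three gradient evaluations.

**Proposition 7.1.** *Let $F:\mathbb R^n\to[0,1]$ be $L$-Lipschitz, let $d=|x-x'|>0$, and let $0<\eta\le1$. For an absolute constant $C$, the mean of*

$$
N=\Big\lceil C\,\frac{L^2d^2}{\eta^2}\,\log^2\frac4\eta\,\log n\Big\rceil
$$

*independent samples from Algorithm 1 estimates $(R_{e_i}(x,x',F))_{i\le n}$ with root mean square Euclidean error at most $\eta$.*

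*Proof.* Let $u=x'-x$ and $K=\log(4/\eta)$, and let $h_\sigma$ be the diagonal of $H_\sigma F$. Applying (3) to the partial derivatives of $F$ gives

$$
h_\sigma(y)=\mathbb E\big[Z\odot\nabla F(y+\sigma Z)\big],\qquad \partial_uh_\sigma(y)=\sigma^{-1}\,\mathbb E\big[(\langle Z,u\rangle Z-u)\odot\nabla F(y+\sigma Z)\big],
$$

where $\odot$ is the entrywise product. By the first identity, $\mathbb EX_1$ is the integral of $h_\sigma(x')-h_\sigma(x)$ over $[0,d]$. By the second, $\mathbb EX_2$ is its integral over $[d,de^K]$. By Lemma 4.2, the rest of the integral has norm at most $2e^{-K}=\eta/2$.

For the variance, note that

$$
|X|\le2Ld\,\|Z\|_\infty+KL\big(|\langle Z,u\rangle|\,\|Z\|_\infty+d\big).
$$

Since $\mathbb E\|Z\|_\infty^4=O(\log^2n)$, the Cauchy–Schwarz inequality gives $\mathbb E|X|^2=O(K^2L^2d^2\log n)$. For $C$ large enough, the sample mean has total variance at most $\eta^2/4$. ∎

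## 8 Conclusions and Future Work

Algebraic attacks are enough to single out an attribution method. An invariant method that resists them on logistic regression must be the Riesz attribution. That method resists them on every network with bounded Lipschitz output, and it has the least possible vulnerability to classical attacks. The optimal vulnerability carries a logarithmic factor that no attribution method can remove.

The results have three limits. The lower bounds measure the change in an explanation over all orthonormal bases, so they do not apply to the Shapley value read only in its own basis. Immunity requires evaluating the network away from the data (Proposition 5.4). We have also run no experiments, and robustness alone does not show that an explanation is useful to a practitioner.

Two questions remain open: the exact leading constant in Theorem 6.2, and the minimax method for $\ell_\infty$ perturbations, where averaging over rotations is not available.

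## A Appendix

### Pseudo-code for the Riesz Attribution

**Algorithm 1.** Draw one sample of the Riesz attribution.

*Require:* network $F$, input $x$, base-point $x'$, accuracy $\eta$.

1. Set $u\gets x'-x$, $d\gets|u|$ and $K\gets\log(4/\eta)$.
2. Draw independently $Z\sim\mathcal N(0,\mathrm{Id})$ and $t_1,t_2,t_3$ uniform on $[0,1]$.
3. Set $X_1\gets d\,Z\odot\big(\nabla F(x'+t_1d\,Z)-\nabla F(x+t_1d\,Z)\big)$.
4. Set $X_2\gets K\,(\langle Z,u\rangle Z-u)\odot\nabla F\big(x+t_2u+d\,e^{Kt_3}Z\big)$.
5. Return $X=X_1+X_2$.

### Approximation in $\mathcal F$

A *trigonometric polynomial* is a real-valued finite linear combination of the functions $\chi_\xi$.

**Lemma A.1.**

1. *Every $F\in\mathcal F$ is the limit of a sequence of trigonometric polynomials $P_k$. If $(F,x,\tilde x)$ is admissible, the $P_k$ can be chosen so that each $(P_k,x,\tilde x)$ is admissible.*
2. *Every trigonometric polynomial is the limit of a sequence of linear combinations of logistic models.*

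*Proof.* (1) Put $F_k(y)=F(k\sin(y_1/k),\dots,k\sin(y_n/k))$. These functions are smooth and periodic, and $F_k\to F$. Their ranges lie in the range of $F$, and their Lipschitz constants are at most that of $F$. Choose a partial Fourier sum $T_k$ of $F_k$ whose derivatives of order at most $k$ are uniformly within $1/k$ of those of $F_k$. Then $T_k\to F$.

Suppose now that the triple is admissible. If $\tilde x\ne x$, pick $\eta$ with $\langle\eta,\tilde x-x\rangle=\pi$ and add to $T_k$ the term

$$
\tfrac12\big(T_k(\tilde x)-T_k(x)\big)\cos\langle\eta,y-x\rangle .
$$

This equalises the values at $x$ and $\tilde x$, and its coefficient tends to zero. The resulting function $\tilde T_k$ has values in $[-o(1),1+o(1)]$ and Lipschitz constant at most $L+o(1)$. So $P_k=\frac12+(1-\tau_k)(\tilde T_k-\frac12)$ is as required for a suitable sequence $\tau_k\to0$.

(2) Constants are multiples of a logistic model with $w=0$. The function $\beta(t)=\varsigma(t+1)-\varsigma(t)$ is a Schwartz function with integral $1$. Hence $\hat\beta(\kappa)=\int\beta(t)e^{-i\kappa t}dt$ is non-zero for some $\kappa>0$. The Riemann sums

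$$
\frac1k\sum_{|j|\le k^2}e^{i\kappa j/k}\,\beta(t-j/k)
$$

converge pointwise to $\hat\beta(\kappa)e^{i\kappa t}$. Because $\beta$ is a Schwartz function, each derivative of these sums is bounded uniformly in $k$ and $t$. Divide by $\hat\beta(\kappa)$, substitute $t=\langle\xi,y\rangle/\kappa$, and take real and imaginary parts. This expresses $\cos\langle\xi,y\rangle$ and $\sin\langle\xi,y\rangle$ as limits of the required kind. ∎
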